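# The Breakdown Point of Square Root Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Square root principal component pursuit (√PCP) tunes itself by reading a noise level off its own residual. We ask how many arbitrary outliers are needed to take control of this estimate. For an $n_1\times n_2$ matrix with $n_1\ge n_2$, the answer is $\Theta(n_1\log n_2)$. Below this order, √PCP estimates the low-rank component accurately on average outside a vanishing fraction of the entries, with no incoherence or randomness assumption. Above it, the outliers can send the noise estimate to infinity, together with a quarter of the entries of the low-rank estimate. The breakdown point for square matrices is therefore $\Theta(\log n/n)$. Both bounds come from a completion problem for contractions with bounded entries. We also give an explicit sparse matrix that breaks √PCP, while stable PCP confines its effect to the corrupted entries.

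## 1 Introduction

Robust matrix recovery starts from an observation
$$D=L_0+S_0+Z_0\in\mathbb R^{n_1\times n_2},$$
where $L_0$ has low rank, $S_0$ is sparse and $Z_0$ is noise. Stable PCP [3], the noisy version of principal component pursuit [2], penalizes the residual by $\frac{\bar\mu}{2}\|D-L-S\|_F^2$, with a weight $\bar\mu$ that depends on the noise level. Following the square root Lasso [4], Zhang, Yan and Wright [1] proposed
$$\sqrt{\mathrm{PCP}}:\quad\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\mu\|D-L-S\|_F,\qquad\lambda=n_1^{-1/2},\quad\mu=\sqrt{n_2/2}.\tag{1.1}$$
They proved stability at every noise level when $L_0$ is incoherent and $S_0$ has random support and signs.

A solution with residual $\widehat Z\ne0$ also solves stable PCP with $\bar\mu=\mu/\|\widehat Z\|_F$. The tuning is thus done by one number, computed from the corrupted data and shared by all entries. Real outliers, such as the foreground of a video, are not randomly placed. Some local damage is then unavoidable, since no method can restore an overwritten row. Outliers that inflate $\|\widehat Z\|_F$, however, damage the whole estimate. *How many does that take?*

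If $L$ is fixed at zero in (1.1), it takes at least half of the entries (Section 4). One might expect that a low-rank term, which offers another way to explain the data, can only help. We show that it lowers the breakdown point to order $\log n_2/n_2$, and that the logarithm is necessary.

### 1.1 Notations and Assumptions

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are spectral, Frobenius and nuclear, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A *contraction* has spectral norm at most one. The map $P_\Gamma$ keeps the entries in $\Gamma$ and sets the others to zero. Let $N=n_1n_2$. For any minimizer $(\widehat L,\widehat S)$ of (1.1), put
$$\widehat Z=D-\widehat L-\widehat S,\qquad\widehat\sigma=\|\widehat Z\|_F/\sqrt N .$$
The letters $c,C$ denote positive absolute constants. Our only standing assumption is $n_1\ge n_2\ge n_0$, for a large absolute constant $n_0$. All results are deterministic and hold for every minimizer.

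### 1.2 Problem Formulation and Main Results

Fix a clean matrix $D_0$. Following Donoho and Huber [12], let $m^*(D_0)$ be the least $m$ for which $\widehat\sigma$ is unbounded over matrices that differ from $D_0$ in at most $m$ entries.

**Theorem 1.1 (Few outliers do local damage).** *Let $\Omega$ be any set of at most $\frac1{100}n_1\log n_2$ entries. By adding some rows and columns to $\Omega$, one obtains a set $\Gamma$ with $|\Gamma|\le3n_2^{-1/4}N$ and the following property. For every $L_0$ of rank $r$, every $S_0$ supported on $\Omega$, and every $Z_0$,*
$$\max\Big\{\widehat\sigma,\ \frac{\|P_{\Gamma^c}(\widehat L-L_0)\|_1}{N}\Big\}\le6\Big(\frac{\|Z_0\|_1}{N}+\sqrt{\frac r{n_2}}\,\frac{\|L_0\|_F}{\sqrt N}\Big).$$

The first term on the right is the mean size of the noise. The second is a vanishing fraction of the root-mean-square entry of $L_0$ whenever $r=o(n_2)$. It cannot be deleted, even for $r=1$ (Section 4).

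**Theorem 1.2 (Slightly more do global damage).** *There is a matrix $A$ with at most $Cn_1\log n_2$ nonzero entries such that, for every $D_0$, the input $D=D_0+sA$ gives $\widehat\sigma\to\infty$ as $s\to\infty$. Moreover, at least $N/4$ uncorrupted entries satisfy $|(\widehat L-D_0)_{ij}|\ge\widehat\sigma/\sqrt2$.*

Together, the theorems give
$$\tfrac1{100}\,n_1\log n_2<m^*(D_0)\le Cn_1\log n_2$$
for every clean matrix and every aspect ratio. For a video with $n_2$ frames, this is of order $\log n_2$ frames' worth of pixels.

Where does the logarithm come from? The dual variable of (1.1) has entries of size at most $\lambda$, so a block of it can reach spectral norm one only if its area is at least $n_1$. Blocks of that area come in about $\log n_2$ dyadic shapes. To spread their effect, the outliers must spend order $n_1$ entries on each shape in a wide range. Conversely, chains that visit every shape suffice.

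### 1.3 Relationship to the Literature

The guarantees in [1, 2, 3], and the sharper bounds of Chen, Fan, Ma and Yan [5], require a random support. The deterministic theory of Chandrasekaran et al. [6] and Hsu, Kakade and Zhang [7] requires incoherence and few outliers in every row and column. Agarwal, Negahban and Wainwright [8] and Klopp, Lounici and Tsybakov [9] allow arbitrary supports, but their estimators use the noise level and a known entrywise bound on $L_0$. Outlier pursuit [10] handles corrupted columns with a different penalty. Deng, Li and Zhang [11] give algorithms for (1.1) and a distributionally robust interpretation of it. None of these results bounds $m^*$ from above. Theorem 1.1 concerns the unmodified program and needs none of these hypotheses.

Breakdown under entrywise contamination is studied for location, covariance, regression and PCA in [13, 14], and for singular subspaces in [15]. To our knowledge, the breakdown point of (1.1) has not been considered.

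Our positive result combines the completion theorem of Parrott [16] and Davis, Kahan and Weinberger [17] with a Neumann series argument of the kind used in [6, 7]. To cover all dimensions in the negative result, we adapt the partial Hadamard construction of de Launey and Gordon [22]; see also [23].

## 2 Analysis

The proof has three ingredients:

- Duality turns breakdown into a matrix completion question (Lemma 2.1).
- Few prescribed entries always leave room for a completion of small Frobenius norm (Lemmas 2.2 and 2.3).
- A constant factor more can force every completion to be large (Proposition 2.4).

We state them here and prove them in the appendices. Define
$$K=\{Y:\|Y\|\le1,\ \|Y\|_\infty\le\lambda\},\qquad K_\mu=\{Y\in K:\|Y\|_F\le\mu\},$$
with support functions $h$ and $h_\mu$. By the optimality conditions for (1.1), there is $Y\in K_\mu$ with
$$\langle Y,\widehat L\rangle=\|\widehat L\|_*,\qquad\langle Y,\widehat S\rangle=\lambda\|\widehat S\|_1,\qquad\langle Y,\widehat Z\rangle=\mu\|\widehat Z\|_F.\tag{2.1}$$
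In particular, the optimal value is $h_\mu(D)$.

Call a subspace $\mathcal E$ of matrices *forcing* if there is $Y^\circ\in K$ such that every $Y\in K$ with $Y-Y^\circ\perp\mathcal E$ has $\|Y\|_F>\mu$. A set of entries is forcing if the subspace of matrices supported on it is.

**Lemma 2.1.**

(a) *A forcing subspace contains a matrix $A$ with $g(A):=h(A)-h_\mu(A)>0$.*

(b) *If $D=D_0+sA$ and $s\ge0$, then $\widehat\sigma\ge s\,g(A)/\sqrt{n_2N}-2\|D_0\|_F/\sqrt N$.*

(c) *For every $D$, at least $N/3$ entries satisfy $|(D-\widehat L)_{ij}|\ge\widehat\sigma/\sqrt2$.*

Call $\Omega$ *thin* if the following holds for some $\beta\in[n_2^{1/4},n_2^{3/4}]$ and $\alpha=n_1/(25\beta)$. After deleting a set $I$ of at most $\alpha$ rows and a set $J$ of at most $\beta$ columns, the remainder $\Omega'$ has at most $\beta$ entries per row and at most $\alpha$ per column. Let $\Gamma$ be the union of $\Omega$, the rows $I$ and the columns $J$. Then
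$$|\Gamma|\le\alpha n_2+2\beta n_1\le3n_2^{-1/4}N.$$

**Lemma 2.2.** *Every set of at most $\frac1{100}n_1\log n_2$ entries is thin.*

**Lemma 2.3.** *If $\Omega$ is thin, then for every $Y\in K$ there is $Y'\in K$ with $Y'=Y$ on $\Gamma$, $|Y'_{ij}|\le\lambda/5$ off $\Gamma$, and $\|Y'\|_F\le\mu/2$.*

The proof of Theorem 1.1 uses only thinness, so its conclusion holds for every thin set.

**Proposition 2.4.** *There is a forcing set of at most $Cn_1\log n_2$ entries.*

## 3 Constructing a Forcing Set

Put $\ell=\lfloor n_1/n_2\rfloor$, $n=n_1/\ell\in[n_2,2n_2)$ and $\lambda_0=n^{-1/2}$. We work with $\lfloor n\rfloor\times n_2$ matrices and stack $\ell$ copies at the end. Call a matrix of any size *admissible* if it is a contraction with entries bounded by $\lambda_0$.

We first build a matrix whose large Frobenius norm is forced by a few linear functionals of its rows and columns. We then encode these functionals in individual entries.

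### 3.1 Blocks Determined by One Functional

Let $U$ have orthogonal columns $u_1,\dots,u_b$ with entries in $[-1,1]$. Let $V$ have disjointly supported columns $v_1,\dots,v_b$ with entries in $\{0,\pm1\}$. Suppose $\lambda_0\|u_l\|_2\|v_l\|_2=1$ for all $l$. Then $T=\lambda_0UV^\top$ is an admissible partial isometry of rank $b$.

Call $(i,j)$ *exceptional* if row $i$ of $U$ is nonzero and, for some $l$, we have $v_l(j)\ne0$ and $|u_l(i)|\ne1$. Set
$$z(U)=\sum_{l=1}^b3^{-l}u_l.$$

**Lemma 3.1.** *Suppose $Y$ is admissible, agrees with $T$ on the exceptional entries, and satisfies $z(U)^\top Y=z(U)^\top T$. Then $U^\top Y=U^\top T$, and hence $\|Y\|_F^2\ge b$.*

### 3.2 The Core

**Lemma 3.2.** *For every sufficiently large real $\omega$, there are integers $0.498\,\omega\le b\le p\le0.502\,\omega$ and a matrix $F\in[-1,1]^{2p\times b}$ with $F^\top F=\omega\,\mathrm{Id}$. Outside the zero rows of $F$, each column has at most $12$ entries other than $\pm1$.*

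If $\omega$ is a power of two, two stacked Sylvester matrices suffice. Number theory is needed only for the other values.

Apply the lemma with $\omega=n/512$. Let $\xi_1,\dots,\xi_{16}$ be the columns of a Hadamard matrix of order $16$. Let $E_\pm\in\mathbb R^{2p\times b}$ have columns $e_l\pm e_{p+l}$. Define
$$U_i=\xi_i\otimes F\quad(1\le i\le10),$$
and let $V_1,\dots,V_{10}$ list the matrices $\xi_j\otimes E_\pm$ with $11\le j\le15$.

These twenty matrices have mutually orthogonal column spaces. Also $U_i^\top U_i=16\omega\,\mathrm{Id}$ and $V_i^\top V_i=32\,\mathrm{Id}$. Thus $T_i=\lambda_0U_iV_i^\top$ is a square block of the kind in Section 3.1, with $O(n)$ exceptional entries. Put $T_{10+i}=T_i^\top$ for $1\le i\le10$, and $T_i=0$ for the other residues modulo $31$.

The *core* $Y^\circ$ has $31$ block rows and $\gamma=\lfloor0.95\,n_2/(32p)\rfloor$ block columns. Its $(a,a')$ block is $T_{a-a'\bmod31}$.

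Since $0.0311n\le32p\le0.0314n$, we have $\gamma\le31$. Hence each of $T_1,\dots,T_{20}$ appears once in every block column and at most once in every block row. The embedded blocks have mutually orthogonal column spaces and mutually orthogonal row spaces, so $Y^\circ$ is admissible. It has at most $0.98n$ rows and $0.95n_2$ columns. Finally, $32p\gamma\ge0.88n_2$ and $b\ge0.99p$, so
$$\|Y^\circ\|_F^2=20\gamma b\ge0.54\,n_2>\mu^2.\tag{3.1}$$

### 3.3 Relays

Prescribing the functionals in Lemma 3.1 directly would cost order $n^2$ entries. The next lemma reduces this to $n\log n$. It passes each functional along a chain of singular vectors whose supports halve at every step.

**Lemma 3.3.** *Let $\{z_a\}$ and $\{z'_a\}$ be orthonormal families of at most $310$ vectors each, indexed by the rows and by the columns of $Y^\circ$ respectively. There is a set $\Omega_1$ of $O(n\log n)$ entries and, for every small $\varepsilon>0$, an admissible $\lfloor n\rfloor\times n_2$ matrix $Y^\varepsilon$ such that:*

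1. *The upper left block of $Y^\varepsilon$ is $(1-\varepsilon^2)Y^\circ$.*
2. *If a contraction agrees with $Y^\varepsilon$ on $\Omega_1$, then its upper left block $B$ satisfies, for all $a$,*
$$z_a^\top B=(1-\varepsilon^2)z_a^\top Y^\circ,\qquad Bz'_a=(1-\varepsilon^2)Y^\circ z'_a.$$

The forcing set consists of $\Omega_1$ and the exceptional entries of the core.

## 4 Examples

### 4.1 An Explicit Attack That Stable PCP Survives

The matrix in Theorem 1.2 comes from a separation argument, which does not tell us how large $s$ must be. With more outliers, polynomial magnitudes suffice.

**Proposition 4.1.** *There is an explicit integer matrix $A$ with at most $Cn_1n_2^{\log_2(3/2)}$ nonzero entries such that, for $D=D_0+sA$ and $s\ge0$,*
$$\widehat\sigma\ge c\,n_2^{-3}\|sA\|_\infty-2\|D_0\|_F/\sqrt N.$$
*For stable PCP with the same $\lambda$ and any fixed $\bar\mu>0$, the low-rank estimate stays bounded off the support of $A$ as $s\to\infty$.*

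The matrix is built from Kronecker powers of $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. These are sparse, but their polar factors are scaled Hadamard matrices. On this input, the global failure is caused by self-tuning.

### 4.2 A Noiseless Rank-One Matrix with Nonzero Residual

Suppose $n_1=n_2$ is the order of a Hadamard matrix $H$. Lemma 3.1 with $U=H$ and $V=\mathrm{Id}$ shows that $\{z(H)v^\top:v\in\mathbb R^{n_2}\}$ is forcing. By Lemma 2.1, some rank-one $L_0$ gives $\widehat\sigma>0$ although $S_0=Z_0=0$. So the bound in Theorem 1.1 must involve $L_0$.

### 4.3 Removing the Low-Rank Term

Fix $L=0$ in (1.1), corrupt $m$ entries of $D_0$, and suppose $\widehat Z\ne0$. The dual variable $Y=\mu\widehat Z/\|\widehat Z\|_F$ has entries at most $\lambda$. Since $\widehat S_{ij}\widehat Z_{ij}\ge0$, every uncorrupted entry has $|\widehat Z_{ij}|\le|(D_0)_{ij}|$. Therefore
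$$\mu^2\le\lambda^2m+\mu^2\|D_0\|_F^2/\|\widehat Z\|_F^2.$$
This bounds $\widehat\sigma$ whenever $m<\mu^2/\lambda^2=N/2$.

## 5 Conclusion

The noise level that √PCP chooses for itself withstands $\Theta(n_1\log n_2)$ arbitrary outliers. The same threshold separates local from global damage to the low-rank estimate. These are worst-case statements with large constants, and they do not conflict with the guarantees of [1] for random outliers. We do not know whether $O(n_1\log n_2)$ outliers of polynomial magnitude suffice, or whether stable PCP has the same threshold for global damage.

## References

[1] J. Zhang, J. Yan, J. Wright. Square root principal component pursuit: tuning-free noisy robust matrix recovery. NeurIPS, 2021.

[2] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? J. ACM 58, 2011.

[3] Z. Zhou, X. Li, J. Wright, E. Candès, Y. Ma. Stable principal component pursuit. ISIT, 2010.

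[4] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso. Biometrika 98, 2011.

[5] Y. Chen, J. Fan, C. Ma, Y. Yan. Bridging convex and nonconvex optimization in robust PCA. Ann. Statist. 49, 2021.

[6] V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. SIAM J. Optim. 21, 2011.

[7] D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. IEEE Trans. Inform. Theory 57, 2011.

[8] A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation. Ann. Statist. 40, 2012.

[9] O. Klopp, K. Lounici, A. Tsybakov. Robust matrix completion. Probab. Theory Related Fields 169, 2017.

[10] H. Xu, C. Caramanis, S. Sanghavi. Robust PCA via outlier pursuit. arXiv:1010.4237.

[11] S. Deng, X. Li, Y. Zhang. Alternating minimization for square root principal component pursuit. arXiv:2501.00471.

[12] D. Donoho, P. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.

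[13] J. Raymaekers, P. Rousseeuw. Challenges of cellwise outliers. arXiv:2302.02156.

[14] M. Hubert, J. Raymaekers, P. Rousseeuw. Cellwise outliers. arXiv:2604.14182.

[15] S. Han, K. Kim, S. Jung. Robust SVD made easy. arXiv:2402.09754.

[16] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. J. Funct. Anal. 30, 1978.

[17] C. Davis, W. Kahan, H. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. SIAM J. Numer. Anal. 19, 1982.

[18] R. Paley. On orthogonal matrices. J. Math. and Phys. 12, 1933.

[19] R. Craigen, W. Holzmann, H. Kharaghani. On the asymptotic existence of complex Hadamard matrices. J. Combin. Des. 5, 1997.

[20] P. Gallagher. Primes in progressions to prime-power modulus. Invent. Math. 16, 1972.

[21] H. Iwaniec. On zeros of Dirichlet's L series. Invent. Math. 23, 1974.

[22] W. de Launey, D. Gordon. A comment on the Hadamard conjecture. J. Combin. Theory A 95, 2001.

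[23] S. Graham, I. Shparlinski. On RSA moduli with almost half of the bits prescribed. Discrete Appl. Math. 156, 2008.

## A Proofs of Lemmas 2.1–2.3 and the Main Theorems

**Proof of Lemma 2.1.** (a) The projection of $Y^\circ$ onto $\mathcal E$ lies outside the projection of the compact convex set $K_\mu$. Separation gives $A\in\mathcal E$ with $h(A)\ge\langle Y^\circ,A\rangle>h_\mu(A)$.

(b) Every matrix in $K$ has Frobenius norm at most $\sqrt{n_2}$. Hence
$$h(D)\le\|\widehat L\|_*+\lambda\|\widehat S\|_1+\sqrt{n_2}\|\widehat Z\|_F\le h_\mu(D)+\sqrt{n_2}\|\widehat Z\|_F.$$
On the other hand, $g(D)\ge s\,g(A)-2\|D_0\|_*$, and $\|D_0\|_*\le\sqrt{n_2}\|D_0\|_F$.

(c) We may assume $\widehat Z\ne0$. By (2.1), $Y=\mu\widehat Z/\|\widehat Z\|_F$, so $\|Y\|_F^2=\lambda^2N/2$. Let $f$ be the fraction of entries with $|Y_{ij}|\ge\lambda/2$. Then $\frac12\le f+\frac14(1-f)$, so $f\ge\frac13$. At these entries $|\widehat Z_{ij}|\ge\widehat\sigma/\sqrt2$. By (2.1), $\widehat S_{ij}$ is zero or has the sign of $Y_{ij}$, so $|\widehat S_{ij}+\widehat Z_{ij}|\ge|\widehat Z_{ij}|$. ∎

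**Proof of Lemma 2.2.** Let $\rho(\beta)$ count the rows with more than $\beta$ entries of $\Omega$, and let $\kappa(\alpha)$ count the columns with more than $\alpha$. Each function has integral $|\Omega|$ over $(0,\infty)$.

If $\Omega$ is not thin, then for every allowed $\beta$ we have $\rho(\beta)>\alpha$ or $\kappa(\alpha)>\beta$. In either case,
$$\beta\rho(\beta)+\alpha\kappa(\alpha)>n_1/25.$$
Integrating against $d\beta/\beta=-d\alpha/\alpha$ over $[n_2^{1/4},n_2^{3/4}]$ gives $2|\Omega|>\frac1{50}n_1\log n_2$. ∎

**Proof of Lemma 2.3.** Since $\alpha,\beta\ge1$, we may assume that $I$ and $J$ are nonempty. Partition $Y$ into four blocks, with $Y_{11}$ indexed by $I\times J$. Then $\|Y_{11}\|\le\lambda\sqrt{\alpha\beta}=1/5$. Define
$$E_1=Y_{21}(\mathrm{Id}-Y_{11}^\top Y_{11})^{-1}Y_{21}^\top,\qquad E_2=Y_{12}^\top(\mathrm{Id}-Y_{11}Y_{11}^\top)^{-1}Y_{12},$$
$$M=-Y_{21}(\mathrm{Id}-Y_{11}^\top Y_{11})^{-1}Y_{11}^\top Y_{12}.$$
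The completion theorem [16, 17] states that $0\preceq E_1,E_2\preceq\mathrm{Id}$, and that for every contraction $X$, replacing $Y_{22}$ by
$$M+\Phi(X),\qquad\Phi(X)=(\mathrm{Id}-E_1)^{1/2}X(\mathrm{Id}-E_2)^{1/2},$$
gives a contraction.

The rows of $Y_{21}$ have norm at most $\lambda\sqrt\beta$, and the columns of $Y_{12}$ have norm at most $\lambda\sqrt\alpha$. Both inverses have norm at most $25/24$. Thus
$$\|M\|_\infty\le\frac\lambda{24},\qquad(E_1)_{ii}\le\frac1{24\alpha},\qquad(E_2)_{jj}\le\frac1{24\beta}.$$
Write $(\mathrm{Id}-E_k)^{1/2}=\mathrm{Id}-G_k$, so that $0\preceq G_k^2\preceq G_k\preceq E_k$. Every entry of $G_1$, and every squared column norm of $G_1$, is then at most $1/(24\alpha)$ in absolute value. For $G_2$ the bound is $1/(24\beta)$.

Let $X$ be supported on $\Omega'$. Counting nonzero terms shows that $G_1X$ and $XG_2$ have entries at most $\|X\|_\infty/24$. The Schur test gives $\|X\|\le\sqrt{\alpha\beta}\,\|X\|_\infty$. With the column norm bounds, this gives the same estimate for $G_1XG_2$. Therefore
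$$\|\Phi(X)-X\|_\infty\le\|X\|_\infty/8.$$
By a Neumann series, the equation $P_{\Omega'}\Phi(X)=P_{\Omega'}(Y_{22}-M)$ has a solution supported on $\Omega'$ with
$$\|X\|_\infty\le\frac87\cdot\frac{25}{24}\lambda=\frac{25}{21}\lambda.$$
In particular, $\|X\|\le5/21$.

The corresponding completion $Y'$ is a contraction and equals $Y$ on $\Gamma$. Its other entries are at most $\lambda/24+25\lambda/168<\lambda/5$. Finally,
$$\|Y'\|_F^2\le\lambda^2\big(|\Gamma|+N/25\big)\le n_2\big(3n_2^{-1/4}+1/25\big)\le n_2/8=\mu^2/4.\qquad∎$$

**Proof of Theorem 1.1.** By Lemma 2.2, $\Omega$ is thin. Take $Y$ from (2.1) and $Y'$ from Lemma 2.3, and put $\Delta=Y-Y'$. Since $\Delta$ vanishes on $\Gamma\supseteq\Omega$,
$$\langle\Delta,D\rangle=\langle\Delta,L_0+Z_0\rangle\le2\|L_0\|_*+\tfrac65\lambda\|Z_0\|_1.$$
Expanding $D=\widehat L+\widehat S+\widehat Z$ and using (2.1) gives
$$\langle\Delta,D\rangle\ge\tfrac45\lambda\|P_{\Gamma^c}\widehat S\|_1+\tfrac\mu2\|\widehat Z\|_F.$$
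Divide by $\lambda N=\sqrt{n_2N}$, and note that $\mu\|\widehat Z\|_F=\lambda N\widehat\sigma/\sqrt2$. We obtain
$$\frac{\|P_{\Gamma^c}\widehat S\|_1}N+\widehat\sigma\le2\sqrt2\Big(\frac{2\|L_0\|_*}{\sqrt{n_2N}}+\frac{6\|Z_0\|_1}{5N}\Big).$$
Off $\Gamma$ we have $\widehat L-L_0=Z_0-\widehat S-\widehat Z$. The theorem now follows from $\|\widehat Z\|_1\le N\widehat\sigma$ and $\|L_0\|_*\le\sqrt r\,\|L_0\|_F$. ∎

**Proof of Theorem 1.2.** Proposition 2.4 and Lemma 2.1(a) give a matrix $A$ with the stated sparsity and $g(A)>0$. Part (b) of the lemma gives $\widehat\sigma\to\infty$. Part (c) gives the claim about entries, because $N/3-Cn_1\log n_2\ge N/4$. ∎

## B Proofs for the Construction

**Proof of Lemma 3.1.** Put $\Delta=T-Y$. We prove $u_l^\top\Delta=0$ by induction on $l$. If this holds for all smaller indices, then $z_l=\sum_{k\ge l}3^{l-k}u_k$ satisfies $z_l^\top\Delta=0$. Thus
$$\sum_{i,j}z_l(i)\,\Delta_{ij}\,v_l(j)=0.$$

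A term vanishes if $v_l(j)=0$, if row $i$ of $U$ is zero, or if $(i,j)$ is exceptional. In every other term, $T_{ij}=\lambda_0u_l(i)v_l(j)=\pm\lambda_0$, so $\Delta_{ij}$ is zero or has the sign of $u_l(i)v_l(j)$. Also $|z_l(i)-u_l(i)|\le\frac12$, so $z_l(i)$ is nonzero and has the sign of $u_l(i)$. All terms are therefore nonnegative, and each must vanish.

It follows that $\Delta_{ij}=0$ whenever $u_l(i)v_l(j)\ne0$. Hence
$$u_l^\top Yv_l=u_l^\top Tv_l=\|u_l\|_2\|v_l\|_2.$$
Since $Y$ is a contraction, equality in Cauchy–Schwarz gives $Y^\top u_l=(\|u_l\|_2/\|v_l\|_2)\,v_l=T^\top u_l$. This completes the induction. Finally, $Y^\top$ preserves the norms of $b$ orthogonal vectors, so $\|Y\|_F^2\ge b$. ∎

**Proof of Lemma 3.2.** We use three known facts.

1. For every odd prime $q$ there is a matrix $G$ of order $q+1$ with zero diagonal, all other entries $\pm1$, $G^\top G=q\,\mathrm{Id}$ and $G^\top=\pm G$ [18].
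2. For odd $k$, a Hadamard matrix of order $2^tk$ exists whenever $t\ge\frac25\log_2k+C$ [19].
3. Fix $\delta>0$. If $x$ is large and $2^t\le x^{1/3}$, every odd residue class modulo $2^t$ contains a prime in $[x,(1+\delta)x]$. This is a case of the prime number theorem for prime-power moduli [20, 21].

Choose $t$ with $\omega^{0.3}/2<2^t\le\omega^{0.3}$, and an odd integer $o$ with $0\le\omega-4o<8$. By fact 3, there is a prime $q$ with
$$3q\equiv o\pmod{2^t},\qquad0.499\,\omega\le12q\le0.5\,\omega.$$
The integer $d=4o-12q$ lies in $[0.5\omega-8,\ 0.501\omega]$ and is divisible by $2^{t+2}$. Its odd part is at most $\omega^{0.7}$. Since $\frac25\cdot0.7<0.3$, fact 2 gives a Hadamard matrix $F_1$ of order $d$.

Let $\theta=\sqrt{(\omega-4o)/12}<1$, let $H$ be a Hadamard matrix of order $12$, and set
$$F_2=G\otimes H+\theta\,\mathrm{Id}\otimes H'.$$
If $G$ is skew-symmetric, take $H'=H$. If $G$ is symmetric, take $H'=\Sigma H$ for a skew-symmetric signed permutation matrix $\Sigma$. In both cases the cross terms cancel, and $F_2^\top F_2=12(q+\theta^2)\,\mathrm{Id}$. Each column of $F_2$ has twelve entries $\pm\theta$, and its other entries are $\pm1$.

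Let $b$ and $p$ be the smaller and larger of the orders of $F_1$ and $F_2$. Stack their first $b$ columns and pad with zeros to $2p$ rows. The Gram matrix is $(d+12q+12\theta^2)\,\mathrm{Id}=\omega\,\mathrm{Id}$. ∎

**Proof of Lemma 3.3.** Choose $k$ with $n<2^{k+40}\le2n$.

*One relay.* For a vector $z=z_a$, reserve disjoint row sets $R_1,\dots,R_k$ and disjoint column sets $J_0,\dots,J_k$ outside the core, with
$$|R_l|=2^{20+k-l},\qquad|J_l|=2^{20+l}.$$
Let $R_0$ be the rows of the core, and let $x_0$ be $z$ extended by zeros. Let $x_l$ for $l\ge1$, and $w_l$ for $l\ge0$, be the indicator vectors of $R_l$ and $J_l$, scaled to unit length. Write $X=[x_0\cdots x_k]$ and $W=[w_0\cdots w_k]$. Let $\pi$ be the unit vector proportional to $(1,\varepsilon,\dots,\varepsilon^k)$. The relay is the partial isometry
$$X(\mathrm{Id}-\pi\pi^\top)W^\top.$$

For each $z'_a$ use the transposed construction. All relays receive their own reserved sets. There is room, because each of the at most $620$ relays needs at most $2^{-18}n$ rows and as many columns, while at least $0.01n$ of each lie outside the core.

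*The matrix $Y^\varepsilon$.* Let $\iota$ extend a vector on the core rows by zeros, and put
$$Q=\iota+\sum_a\sum_{l=1}^k\varepsilon^lx_{a,l}\,z_a^\top,$$
where $x_{a,l}$ belongs to the relay of $z_a$. Define $Q'$ in the same way on the column side. Both have squared norm at most $(1-\varepsilon^2)^{-1}$. Let $Y^\varepsilon$ be the sum of all relays and the contraction $(1-\varepsilon^2)QY^\circ Q'^\top$.

We have $Q^\top x_{a,l}=\varepsilon^lz_a$ for all $l\ge0$. So the range of $Q$ is orthogonal to the column space of the relay of $z_a$. The relays of different $z_a$ have orthogonal column spaces, since the $z_a$ are orthogonal. The relay of each $z'_a$ is supported on rows that no other summand uses.

Thus the summands of $Y^\varepsilon$ have mutually orthogonal column spaces. By symmetry their row spaces are mutually orthogonal too, so $Y^\varepsilon$ is a contraction.

Its core block is $(1-\varepsilon^2)Y^\circ$. As $\varepsilon\to0$, the relay above tends to $\sum_{l\ge1}x_lw_l^\top$ and $Q$ tends to $\iota$. The same holds on the column side. Every entry outside the core therefore tends to $0$ or to $2^{-20-k/2}<\lambda_0$. So $Y^\varepsilon$ is admissible for small $\varepsilon$.

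*The prescribed entries.* For the relay of $z$, include in $\Omega_1$ the full rows $R_k$ and the rectangles
$$(R_{l-1}\cup R_l)\times(J_{l-1}\cup J_l),\qquad1\le l\le k.$$
For $l\ge2$ the rectangle has at most $9n$ entries. The first rectangle and the rows $R_k$ have $O(n)$ entries. Include the transposed sets for each $z'_a$. Then $|\Omega_1|=O(n\log n)$.

Let $Y$ be a contraction that agrees with $Y^\varepsilon$ on $\Omega_1$, and put $\Delta=Y-Y^\varepsilon$. For $1\le l\le k$, the vector $\eta_l=e_l-\varepsilon e_{l-1}$ is orthogonal to $\pi$. Hence $Y^\varepsilon W\eta_l=X\eta_l$. The outer product of $X\eta_l$ and $W\eta_l$ is supported on the $l$th rectangle, so
$$(X\eta_l)^\top Y(W\eta_l)=(X\eta_l)^\top Y^\varepsilon(W\eta_l)=\|\eta_l\|_2^2.$$
Equality in Cauchy–Schwarz gives $Y^\top X\eta_l=W\eta_l=(Y^\varepsilon)^\top X\eta_l$. That is,
$$x_l^\top\Delta=\varepsilon\,x_{l-1}^\top\Delta.$$
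The rows $R_k$ are prescribed, so $x_k^\top\Delta=0$. Going back along the chain gives $x_0^\top\Delta=0$. Restricting to the core columns proves the claim for $z$. The argument for $z'_a$ is the transpose. ∎

**Proof of Proposition 2.4.** Place each of $z(U_1),\dots,z(U_{10})$ in each block row of the core, and normalize. This gives an orthonormal family of $310$ vectors. Do the same for the block columns, and apply Lemma 3.3. Let $\Omega_0$ consist of $\Omega_1$ and the exceptional entries of all blocks, transposed for $T_{11},\dots,T_{20}$. Then $|\Omega_0|=O(n\log n)$.

We claim that, for some small $\varepsilon$, every admissible matrix that agrees with $Y^\varepsilon$ on $\Omega_0$ has Frobenius norm greater than $\mu$. Otherwise, take counterexamples along a sequence $\varepsilon\to0$. A subsequence of their core blocks converges to an admissible $B$ with $\|B\|_F\le\mu$.

This limit agrees with $Y^\circ$ on the exceptional entries, and it satisfies $z_a^\top B=z_a^\top Y^\circ$ and $Bz'_a=Y^\circ z'_a$. So Lemma 3.1, or its transpose, applies to $B$ at each of the $20\gamma$ nonzero blocks of $Y^\circ$. It gives $\|B\|_F^2\ge20\gamma b$, which exceeds $\mu^2$ by (3.1). This contradiction proves the claim.

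Fix such an $\varepsilon$. Stack $\ell$ copies of $\ell^{-1/2}Y^\varepsilon$ and pad with zeros to $n_1$ rows. The result lies in $K$. Let $\Omega$ consist of the $\ell$ copies of $\Omega_0$, so that $|\Omega|\le Cn_1\log n_2$.

Suppose $Y\in K$ agrees with the stacked matrix on $\Omega$, and let $Y_1,\dots,Y_\ell$ be its corresponding blocks. The matrix $\ell^{-1/2}\sum_iY_i$ is admissible, agrees with $Y^\varepsilon$ on $\Omega_0$, and has Frobenius norm at most $\|Y\|_F$. Hence $\|Y\|_F>\mu$. ∎

## C Proof of Proposition 4.1

Fix a large absolute constant $c_0$, and let $k$ be the largest integer with $n_2/2^k\ge c_0$. Put $p_i=n_i/2^k$. Hadamard matrices of order $2(q+1)$ exist for all odd primes $q$ [18]. By the prime number theorem, there is one of order $p\in(p_1/8,\,p_1/7]$.

Let $F$ consist of $b=\lceil p_2/13\rceil$ of its columns, and let $M$ consist of seven rows of a Hadamard matrix of order $8$. Define
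$$A=M\otimes F\otimes\begin{pmatrix}1&2\\0&1\end{pmatrix}^{\otimes k},$$
padded with zeros. It fits because $7p\le p_1$ and $8b\le p_2$. It has at most $p_1p_23^k\le Cn_1n_2^{\log_2(3/2)}$ nonzero entries, and $\|A\|_\infty=2^k$.

The $2\times2$ factor has singular values $\sqrt2\pm1$ and polar decomposition
$$\begin{pmatrix}1&2\\0&1\end{pmatrix}=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}\cdot\frac1{\sqrt2}\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$
So the polar factor $Y_A$ of $A$ has $\|Y_A\|_\infty=(8p\,2^k)^{-1/2}<\lambda$, and $h(A)=\|A\|_*$. The rank of $A$ is $\rho=7b\,2^k\ge7n_2/13$. Its smallest nonzero singular value is
$$s_{\min}=\sqrt{8p}\,(\sqrt2-1)^k\ge\sqrt{n_1}\,4^{-k}.$$

For $Y\in K_\mu$, let $y_1,\dots,y_\rho$ be its diagonal coefficients in the singular bases of $A$. Then $y_i\le1$ and $\sum_iy_i\le\sqrt\rho\,\mu\le\rho\sqrt{13/14}$. Hence
$$g(A)\ge s_{\min}\,\rho\,\big(1-\sqrt{13/14}\big)\ge c\sqrt{n_2N}\,8^{-k}\|A\|_\infty.$$
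Since $8^k\le n_2^3$, Lemma 2.1(b) gives the first claim.

Now let $(L,S)$ solve stable PCP, and put $Z=D-L-S$. Then $Y=\bar\mu Z$ lies in $K$, with $\langle Y,L\rangle=\|L\|_*$ and $\langle Y,S\rangle=\lambda\|S\|_1$. Since $\langle Y-Y_A,A\rangle\le0$,
$$\big(\lambda-\|Y_A\|_\infty\big)\|S\|_1-n_2/\bar\mu\le\langle Y-Y_A,D\rangle\le2\|D_0\|_*.$$
Thus $S$ and $Z$ are bounded uniformly in $s$, and so is $L-sA=D_0-S-Z$. ∎
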